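# The Optimal Error of Positive Definite Approximations of the Graph Edit Distance

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An alignment kernel $K$ replaces the minimum in an edit distance $d$ by a soft minimum, so that $-\lambda^{-1}\ln K$ approximates $d$. We ask how small the worst-case additive error can be when $K$ ranges over *all* positive definite kernels. For unlabeled $n$-vertex graphs with unit costs, large $n$ and $0<\lambda\le\frac12\ln n-\ln\ln n$, the answer is
$$\Theta\big(\min\{n^2,\ n(\ln n-2\lambda)/\lambda\}\big).$$
Thus the error $(\ln n!)/\lambda$ of the soft minimum over vertex bijections has optimal order for $(\ln n)/n\le\lambda\le(\frac12-\varepsilon)\ln n$, with $\varepsilon>0$ fixed. Once $\lambda\ge(\frac12-o(1))\ln n$, a new kernel, which we do not claim to be efficiently computable, has an error of smaller order. For bounded $\lambda$, the lower bound survives a multiplicative error as large as a small constant times $\ln n$. For strings and ordered trees with two labels and unit costs, the optimal error at each fixed $\lambda$ is linear in the size.

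**key words:** edit distance, alignment kernel, soft minimum, lower bound, graph

## 1. Introduction

By Schoenberg's theorem [1], $e^{-\lambda d}$ is positive definite for all $\lambda>0$ exactly when $d$ is negative definite. The usual edit distances fail this test [2], [3]. Shin [3] therefore sums $e^{-\lambda\cdot\mathrm{cost}}$ over all alignments of two objects. Under a transitivity condition and a condition on the costs, the resulting alignment kernel $K$ is positive definite. If there are at most $N$ alignments, then
$$d-\frac{\ln N}{\lambda}\ \le\ -\frac1\lambda\ln K\ \le\ d. \tag{1}$$
For strings and ordered trees of size at most $n$, we have $N\le4^n$. For graphs on $n$ vertices, it suffices to keep one alignment per vertex bijection, and then $N=n!$.

The error in (1) might be a defect of the soft minimum, or it might be forced by positive definiteness. This paper shows that, for graphs, the answer changes at $\lambda\approx\frac12\ln n$.

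Two lines of earlier work come close to this question. First, counterexamples such as those of Cortes et al. [2] and Vert [4] exclude one particular kernel. Cuturi's permanent kernel [5] repairs the assignment distance by a soft minimum, again with $N=n!$. Secondly, there are lower bounds on distortion. Khot and Naor [6] proved logarithmic $L_1$ bounds for quotients of the Hamming cube by transitive groups that are not too large, and a tight bound for transportation on the cube. Blum-Smith et al. [7] showed that the Euclidean distortion of weighted graphs is unbounded.

Distortion bounds allow no additive error, and they concern negative definite approximations, which is a much stronger requirement than positive definiteness at one value of $\lambda$. For instance, Levenshtein distance has unbounded $L_1$ distortion [6]. Yet the collision probability of McCauley's hash [8] is a positive definite kernel lying between $p^d$ and $(3p)^d$ for $p\le1/3$, up to a truncation error. We know of no published lower bound of the order of the error in (1) for these edit distances.

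The first contribution of this paper is the exact order of the optimal error for unlabeled graphs with unit costs, for all $\lambda\le\frac12\ln n-\ln\ln n$ (Theorem 1). The upper bound needs a kernel that improves on (1). We construct one for every $\lambda$, with $n!$ replaced by $(\ln n+ne^{-2\lambda})^{O(n)}$ (Theorem 2). The idea is that many alignments can compete only where many vertices have nearly the same neighborhood. There the graph is close to a simple block pattern, and this makes the exact minimum inexpensive to repair.

The second contribution is that, for bounded $\lambda$, giving up a multiplicative factor as large as a small constant times $\ln n$ does not reduce the order of the additive error (Theorem 3). In particular, graphs have no counterpart of McCauley's kernel.

Finally, for unit costs and fixed $\lambda$, we show that the linear error in (1) is optimal for strings and ordered trees over two labels (Theorem 4).

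## 2. Notations

A kernel is *positive definite* if all its Gram matrices are positive semidefinite. We write $p=e^{-\lambda}$ and $p^\infty=0$. Products of positive definite kernels are positive definite, and so is the Hamming kernel $p^{|x\triangle y|}$ on the subsets of a finite set.

A graph is a set of unordered pairs from a set $V$ of $n$ vertices, and $N_x(v)$ is the neighborhood of $v$ in the graph $x$. The generic graph edit distance with unit costs is
$$d(x,y)=\min_\pi|x\triangle\pi y|,$$
where $\pi$ ranges over the permutations of $V$. We let $\mathcal G_n$ denote the resulting metric space of isomorphism classes. The kernel $\sum_\pi p^{|x\triangle\pi y|}$ is a symmetrized Hamming kernel. Hence it is positive definite, and it satisfies (1) with $N=n!$. Throughout, $n$ is sufficiently large.

**Definition 1:** Let $(\mathcal W,d)$ be a finite metric space and $D\ge1$. We let $r_D(\mathcal W,\lambda)$ be the infimum of the numbers $r\ge0$ for which some positive definite kernel $K>0$ satisfies
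$$\frac{d(x,y)-r}{D}\le-\frac1\lambda\ln K(x,y)\le d(x,y)\qquad(x,y\in\mathcal W).$$
The *optimal error* is $r(\mathcal W,\lambda)=r_1(\mathcal W,\lambda)$.

For $D=1$, the condition reads $p^d\le K\le e^{\lambda r}p^d$. Since $K$ can be rescaled, the best two-sided error is $r(\mathcal W,\lambda)/2$. The constant kernel shows that $r_D$ is at most the diameter.

For probability distributions $X,Y$ on $\mathcal W$, we write $\langle X,Y\rangle=\mathbb E\,p^{d(x,y)}$, where $x\sim X$ and $y\sim Y$ are independent.

**Lemma 1:**

1. If $\mathcal W'$ embeds isometrically in $\mathcal W$, then $r_D(\mathcal W',\lambda)\le r_D(\mathcal W,\lambda)$.
2. $r_D(\mathcal W,j\lambda)\le r_D(\mathcal W,\lambda)$ for every positive integer $j$.
3. $e^{\lambda r(\mathcal W,\lambda)}\ge\langle X,Y\rangle/\sqrt{\langle X,X\rangle\langle Y,Y\rangle}$.

*Proof.* For the first assertion, restrict $K$. For the second, use the pointwise power $K^j$. For the third, extend $K$ bilinearly. The Cauchy–Schwarz inequality gives
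$$\langle X,Y\rangle^2\le K(X,Y)^2\le K(X,X)K(Y,Y)\le e^{2\lambda r}\langle X,X\rangle\langle Y,Y\rangle.\qquad\square$$

## 3. Point Clouds and Framed Graphs

This section prepares one tool for the lower bounds and one for the upper bound.

### 3.1 Point Clouds inside Graphs

Let $\mathcal M(g,k)$ be the set of multisets of $g$ points of $\{0,1\}^k$, with the assignment distance
$$\delta(x,y)=\min_\pi\sum_i\|x_i-y_{\pi(i)}\|_1.$$
We write $w\mathcal W$ for $\mathcal W$ with distances multiplied by $w$, and $\mathcal W^h$ for the $h$-fold product with the sum of the distances. Put $m=\lfloor n/200\rfloor$.

**Lemma 2:** $\mathcal M(m,m)$ embeds isometrically in $\mathcal G_n$.

*Proof.* Split $V$ into $P$ and $R$ with $|P|=m$ and $|R|=f=n-m$. For a permutation $\pi$ of $V$, let $u=u(\pi)$ be the number of vertices of $R$ that it moves. We first find a graph $F$, with all edges inside $R$, such that
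$$|F\triangle\pi F|\ge8mu\qquad\text{for all }\pi. \tag{2}$$
This is a form of the well-known robust asymmetry of random graphs [9], [10].

Choose each pair in $R$ independently with probability $1/2$. At least $u(f-1)/2$ pairs in $R$ contain a moved vertex, and at most $u/2$ of them are mapped to themselves. Among the others, we can greedily select at least $u(f-2)/6$ so that none is the image of another.

For the selected pairs $e$, the events "exactly one of $e$ and $\pi e$ lies in $F$" are independent and have probability $1/2$. By Hoeffding's inequality, fewer than $u(f-2)/24$ of them occur with probability at most $e^{-u(f-2)/48}$. These events depend only on $\pi|_R$, for which there are at most $n^{2u}$ possibilities. A union bound over $u\ge1$, together with $f-2\ge192m$, gives (2).

Identify the coordinates with $m$ vertices of $R$. For $x\in\mathcal M(m,m)$, let $B_x$ join the $i$-th vertex of $P$ to the coordinates at which $x_i$ equals $1$. Its maximum degree is at most $m$. We map $x$ to $F\cup B_x$. The permutations that fix $R$ pointwise produce exactly the assignment costs, so it remains to show that no other permutation $\pi$ is cheaper.

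At most $u$ vertices of $P$ are sent into $R$ by $\pi$. Hence some permutation $\pi'$ fixes $R$ pointwise and agrees with $\pi$ outside a set $U$ of at most $2u$ vertices. The costs of $\pi$ and $\pi'$ differ only on the pairs meeting $\pi U=\pi'U$. These pairs include all of $F\triangle\pi F$, and at most $2mu$ edges of each of $B_x$, $\pi B_y$ and $\pi'B_y$. On them, $\pi'$ costs at most $4mu$, while $\pi$ costs at least $8mu-4mu$. $\square$

**Lemma 3:** Let $g,h,k,w$ be positive integers with $g\ge4$, $gh\le m$ and $wk\le m/8$. Then $(w\mathcal M(g,k))^h$ embeds isometrically in $\mathcal G_n$.

*Proof.* Repeat each coordinate $w$ times, and add one more group consisting of $m-gh$ zero vectors. Take a power of two $\ell\in(m/4,m/2]$. The Hadamard code has $\ell\ge h+1$ words of length $\ell$ at mutual distance $\ell/2>wk$. Append a different word to the points of each group, and pad with zeros to length $m$.

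A match across groups now costs more than any match within a group. In any assignment, the points matched across groups can be rematched within their groups. So optimal assignments respect the groups, and Lemma 2 applies. $\square$

### 3.2 Framed Graphs

Let $\chi$ be a coloring of $V$. A *block* consists of all pairs whose ends carry a given unordered pair of colors. A pair is *fixed* if it is alone in its block, and *free* otherwise. The *deviation* of a graph $x$ is
$$\psi_\chi(x)=\sum_{\text{blocks }B}\min\{|B\cap x|,|B\setminus x|\}.$$
Refining $\chi$ neither increases $\psi_\chi$ nor creates free pairs. A rule that assigns a list of objects to each graph is *equivariant* if it commutes with renaming the vertices. Put $Q=12\ln^2n$.

The next lemma borrows two ideas: vertices can be told apart by their adjacency to a random set (Babai [11]), and classes of similar vertices give nearly homogeneous blocks (Lovász and Szegedy [12]). Here the sampling rate is adapted to the number of edits at each vertex.

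**Lemma 4:** There are equivariant lists $\mathcal C(x)$ of $e^{O(n\ln\ln n)}$ colorings with the following property. For any graphs $x,y$ on $V$, some $\chi\in\mathcal C(x)\cap\mathcal C(y)$ satisfies
$$\psi_\chi(x),\ \psi_\chi(y)\le Q(n+s),$$
where $s$ is the number of free pairs in $x\triangle y$.

*Proof.* Let $J=\lceil\log_2n\rceil$. A member of $\mathcal C(x)$ is specified by a numbered list of at most $4n/\ln n$ vertices called *landmarks*, sets of landmarks $S_0\supseteq\dots\supseteq S_J$, and a level $j(v)\in\{0,\dots,J\}$ for each vertex. A landmark is colored by its number. Any other vertex $v$ is colored by $j(v)$ and the numbers of the landmarks in $N_x(v)\cap S_{j(v)}$. There are at most $(n+1)^{4n/\ln n}(J+2)^{2n}$ choices.

Given $x$ and $y$, let $s_v=|N_x(v)\triangle N_y(v)|$, and let $j(v)\ge0$ be least with $2^{j(v)}\ge s_v$. Give the vertices independent uniform numbers in $[0,1]$, and let $S_j$ contain those whose number is at most $2^{-j}/\ln n$. Declare $v$ a landmark if $v\in S_0$ or if $S_{j(v)}$ meets $N_x(v)\triangle N_y(v)$. Then $x$ and $y$ produce the same coloring $\chi$.

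The expected number of landmarks is at most $2n/\ln n$. Also, $S_j$ misses a given set of more than $3\cdot2^j\ln^2n$ vertices with probability at most $n^{-3}$. By Markov's inequality and a union bound, some outcome has at most $4n/\ln n$ landmarks and satisfies
$$|N_z(v)\triangle N_z(v')|\le\rho_v\qquad\text{for }z\in\{x,y\}\text{ and }\chi(v)=\chi(v').$$
Here $\rho_v=0$ if $v$ is alone in its class, and $\rho_v=3(2s_v+1)\ln^2n$ otherwise. A vertex of the latter kind lies in at most one fixed pair. So the sum of $s_v$ over these vertices is at most $2s+n$, and $\sum_v\rho_v\le Q(n+s)$.

Let $Z$ be the adjacency matrix of $z$. For each ordered pair $(u,v)$, choose $u'$ and $v'$ independently and uniformly from the classes of $u$ and $v$. Comparing through $Z_{u'v}$ gives
$$\sum_{u,v}\Pr[Z_{uv}\ne Z_{u'v'}]\le2\sum_v\rho_v.$$
A product of two classes that contains $i$ ones and $i'$ zeros contributes $2ii'/(i+i')\ge\min\{i,i'\}$ to the left side. Every unordered pair appears twice in $Z$, so the left side is at least $2\psi_\chi(z)$. $\square$

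**Definition 2:** A *framed graph* is a tuple $\xi=(x,\chi,A,\eta)$, where $x$ is a graph, $\chi$ is a coloring, $A$ is a set of free pairs and $2ep\le\eta\le1/4$. With $\tau=ep/\eta\le1/2$, its *load* is
$$\phi(\xi)=4\eta\,\psi_\chi(x)+5\tau^2|A|.$$

Put $\kappa=\lceil3Q^4(1+np^2)\rceil$.

**Lemma 5:** Suppose $\kappa^4\le n$. There are equivariant lists $\mathcal L(x)$ of $\kappa^{O(n)}$ framed graphs with the following property. For any graphs $x,y$ on $V$, there are $\xi=(x',\chi,A,\eta)\in\mathcal L(x)$ and $\xi'=(y',\chi,A,\eta)\in\mathcal L(y)$ such that

1. $|x\triangle y|=|x\triangle x'|+|x'\triangle y'|+|y'\triangle y|$;
2. all free pairs of $x'\triangle y'$ lie in $A$, and their number $s'$ satisfies $\phi(\xi),\phi(\xi')\le n+s'$.

*Proof.* We first construct $\xi$ and $\xi'$, and then count the possibilities. Both values of $\eta$ below are permitted, because $Q\le\kappa$ and $\kappa p\le\kappa^{3/2}n^{-1/2}\le n^{-1/8}$. Take $\chi$ and $s$ from Lemma 4.

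*Case 1: $s\ge Q^3p^2n^2$.* Let $x'=x$, $y'=y$ and $\eta=1/(8Q)$, and let $A$ contain all free pairs. Both loads are at most $(n+s)/2+160e^2Q^2p^2n^2\le n+s$.

*Case 2: $s<Q^3p^2n^2$.* Now
$$\psi_\chi(x)+\psi_\chi(y)+s\le3Q(n+s)\le\kappa n. \tag{3}$$
We proceed in three steps.

(a) Split each class of at most $\kappa^2$ vertices into singletons by numbering its vertices. The left side of (3) does not increase, and every block of free pairs now has size at least $\kappa^2$. On each such block, let $z$ be the majority state (edge or non-edge) of $x$, with ties resolved as non-edges. Let $x^\circ$ and $y^\circ$ be the sets of free pairs on which $x$ and $y$ differ from $z$. By (3), $|x^\circ\cup y^\circ|\le\kappa n$.

(b) Call a vertex a *hub* if its degree in $x^\circ\cup y^\circ$ exceeds $\kappa^4$. There are at most $2n/\kappa^3$ hubs. Delete them from the graph $x^\circ\cap y^\circ$, and choose a rooted spanning tree in each component. Call a component *large* if it has more than $\kappa$ vertices. Number the roots of the large components, and number the children of each vertex. Append to the color of each vertex in a large component the sequence of numbers on the path from its root. Each such vertex becomes a singleton class. From now on, $\chi$ and "free" refer to this refinement.

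(c) Let $A$ consist of the free pairs that contain a hub or lie within a component that is not large. Then
$$|A|\le2n^2/\kappa^3+\kappa n\le3n^2/\kappa^3.$$
Obtain $x'$ and $y'$ from $x$ and $y$ by resetting all free pairs outside $A$ to their state in $z$. Put $\eta=1/(8\kappa)$.

The pairs within a large component are fixed, so every free pair of $x^\circ\cap y^\circ$ lies in $A$. Thus the reset changes no pair in both graphs, and it removes all their differences on free pairs outside $A$. This proves property 1 and the first part of property 2. Since $z$ is constant on blocks, $\psi_\chi(x'),\psi_\chi(y')\le\kappa n$. Both loads are therefore at most $n/2+960e^2p^2n^2/\kappa\le n$.

*Counting.* Let $\mathcal L(x)$ contain every framed graph that this construction can attach to $x$, in either role, for any partner and any choices. These lists are equivariant. Suppose that only one of the two graphs is known. Its framed graph is determined by the case and the following data.

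- The initial coloring and the numbering in (a). These have $e^{O(n\ln\ln n)}\kappa^{2n}$ possibilities.
- The pattern $z$. It is the majority pattern of $x$. By (3), it differs from that of $y$ on at most $\kappa n$ pairs, hence on at most $n/\kappa$ blocks. This gives at most $n^{2n/\kappa}$ possibilities, and determines the set $x^\circ$ or $y^\circ$ of the known graph.
- The hubs, the parent of each vertex and the numbers of the children. All tree edges lie in the known set, in which non-hubs have degree at most $\kappa^4$. This gives at most $2^n(\kappa^4+1)^{2n}$ possibilities.
- The numbered roots of the large components. These have at most $(n+1)^{n/\kappa}$ possibilities.

Since $\kappa\ge\ln n$, the product is $\kappa^{O(n)}$. $\square$

## 4. The Optimal Error

### 4.1 Main Theorems

**Theorem 1:** For large $n$ and $0<\lambda\le\frac12\ln n-\ln\ln n$,
$$r(\mathcal G_n,\lambda)=\Theta\left(\min\left\{n^2,\ \frac{n(\ln n-2\lambda)}{\lambda}\right\}\right),$$
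with absolute implied constants.

**Theorem 2:** There is an absolute constant $C$ such that, for large $n$ and all $\lambda>0$,
$$r(\mathcal G_n,\lambda)\le\frac{Cn}{\lambda}\ln\left(\ln n+ne^{-2\lambda}\right).$$

**Theorem 3:** For every $\Lambda\ge1$, there are $c>0$ and $n_0$ such that, for $n\ge n_0$, $0<\lambda\le\Lambda$ and $1\le D\le c\ln n$,
$$r_D(\mathcal G_n,\lambda)\ge c\min\{n^2,\ n\ln n/\lambda\}.$$

Since $r_D\le r$, the bound of Theorem 3 is tight up to its constant.

**Theorem 4:** Fix $\lambda>0$, two labels and unit costs. Let $\mathcal W_n$ be the strings of length at most $n$ with Levenshtein distance, or the ordered trees with at most $n$ vertices with Tai, Lu or the constrained distance. Then $r(\mathcal W_n,\lambda)=\Theta(n)$, with constants depending on $\lambda$.

We prove Theorems 2, 3 and 1 in this order. Theorem 4 is proved in the Appendix.

### 4.2 Proof of Theorem 2

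For framed graphs $\xi=(x,\chi,A,\eta)$ and $\xi'=(y,\chi',A',\eta')$, we define two quantities.

- $d_0(\xi,\xi')$ is the number of fixed pairs in $x\triangle\pi y$, where $\pi$ is any permutation that carries $\chi'$ to $\chi$. It does not depend on $\pi$, because a fixed pair is identified by its colors.
- $d_1(\xi,\xi')$ is the least number of free pairs in $x\triangle\pi y$ over *admissible* $\pi$. Admissibility means that $\eta=\eta'$, that $\pi$ carries $\chi'$ to $\chi$ and $A'$ to $A$, and that all free pairs of $x\triangle\pi y$ lie in $A$.

Each quantity is $\infty$ if there is no such $\pi$. Clearly $d(x,y)\le d_0+d_1$. Admissible permutations can be inverted and composed. Hence $d_1=0$ is an equivalence relation, and $d_1$, the deviation and the load depend only on the equivalence classes. Define
$$H=p^{d_1}\cdot\mathbf 1\big[\max\{\phi(\xi),\phi(\xi')\}\le n+d_1\big],\qquad L=p^{d_0}\big(H+e^n\,\mathbf 1[d_1=0]\big).$$

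**Lemma 6:** $L$ is positive definite.

*Proof.* The kernel $p^{d_0}$ is a direct sum of Hamming kernels, one for each multiset of colors. So it suffices to show that every finite principal submatrix of $H$, indexed by equivalence classes, has spectral radius at most $e^n$. We apply the Schur test with the positive weights $\tau^{\psi}$: the spectral radius of a nonnegative matrix is at most its largest weighted row sum.

Fix $\xi$. We have $H(\xi,\xi')\le e^{n-\phi(\xi)}(ep)^{d_1}$, and $ep=\eta\tau$. Every class at finite distance $d_1$ from $\xi$ contains $(x\triangle F,\chi,A,\eta)$ for some $F\subseteq A$ with $|F|=d_1$. The weighted row sum is therefore at most
$$e^{n-\phi(\xi)}\sum_{F\subseteq A}(\eta\tau)^{|F|}\,\tau^{\psi_\chi(x\triangle F)-\psi_\chi(x)}. \tag{4}$$
This sum factors over the blocks, and a block that misses $A$ has factor $1$. Consider a block with $\ell\ge2$ pairs, of which $q\ge1$ lie in $A$ and $a$ are in the minority state of $x$.

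Suppose $4a\ge\ell$. A flip lowers the deviation by at most one, so the factor is at most $(1+\eta)^\ell\le e^{4\eta a}$.

Suppose $4a<\ell$. Let $a'$ be the number of pairs in the old minority state after the flips. We use
$$\tau^{\min\{a',\ell-a'\}}\le\tau^{a'}+\tau^{\ell-a'}.$$
The first term contributes at most $(1+\eta)^a(1+\eta\tau^2)^q$. Since $a'$ exceeds $a$ by at most the number of flips, the second contributes at most $\tau^{\ell-2a}(1+\eta)^\ell$. Here $\ell-2a>\ell/2\ge1$ and $(1+\eta)^2\le2$, so this is at most $(2\tau)^{\ell-2a}\le4\tau^2$. The factor is thus at most $e^{\eta a+5\tau^2q}$.

The product of all factors is at most $e^{\phi(\xi)}$, and so (4) is at most $e^n$. $\square$

We now show $\lambda r(\mathcal G_n,\lambda)=O(n\ln\kappa)$, which implies Theorem 2. If $\kappa^4>n$, this follows from (1). Otherwise, take the lists of Lemma 5 and define
$$K(x,y)=\sum_{\xi\in\mathcal L(x)}\ \sum_{\xi'\in\mathcal L(y)}p^{|x\triangle x'|}\,L(\xi,\xi')\,p^{|y'\triangle y|},$$
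where $x'$ and $y'$ are the graphs underlying $\xi$ and $\xi'$.

By Lemma 6, $K$ is positive definite. By equivariance, it depends only on the isomorphism classes of $x$ and $y$. Since $0\le L\le2e^np^{d(x',y')}$, the triangle inequality gives $K\le\kappa^{O(n)}p^d$.

For the opposite bound, rename the vertices of $y$ so that $|x\triangle y|=d(x,y)$, and take $\xi,\xi'$ from Lemma 5. Property 1 forces $d(x',y')=|x'\triangle y'|$. The identity is admissible, so $d_0+d_1=|x'\triangle y'|$ and $d_1=s'$. By property 2, the indicator in $H$ equals one. This single term of $K(x,y)$ is therefore at least $p^{d(x,y)}$. $\square$

### 4.3 Proof of Theorem 3

Like Khot and Naor [6], we use Fourier analysis on the cube. The additional ingredient is that the slowly decaying characters generate only a small space of symmetric tensors.

**Lemma 7:** For every $\nu\ge1$, there is $c>0$ with the following property. For all large $g$, there is $k\le2\ln g$ such that
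$$\mu\,r_D(\mathcal M(g,k),\mu)\ge c\,g\ln g\qquad(1\le\mu\le\nu,\ \ 1\le D\le c\ln g).$$

*Proof.* Put $\beta=e^{-2\nu}$ and $\theta=2e^{-\beta^2/2}$. Let $k$ be the largest integer with $2\theta^k\le g$. Then $g<4\theta^k$ and $\ln g\le k\le2\ln g$. Write $\Omega=\{0,1\}^k$. Choose $\gamma\in(0,\beta^2/4]$, depending only on $\nu$, such that Hamming balls of radius $\gamma k$ have at most $e^{\beta^2k/4}$ points. Put $s=\lfloor\gamma k/(2\nu D)\rfloor$.

If $S\subseteq\Omega$ has between $1$ and $g$ points, the fraction of $\Omega$ within distance $\gamma k$ of $S$ is at most $4e^{-\beta^2k/4}$. Hence
$$2^{-k}\sum_{v\in\Omega}e^{-\mu\operatorname{dist}(v,S)/D}\le5e^{-\gamma k/D}\le5\beta^s. \tag{5}$$

Let $K$ be positive definite with $e^{-\mu\delta}\le K\le e^{\mu(r-\delta)/D}$. View it as a matrix on $\Omega^g$, invariant under permuting either tuple. Let $T$ be the transition matrix of $s$ steps of the simple random walk on $\Omega$. Its eigenvalue on the character indexed by $U\subseteq\{1,\dots,k\}$ is $(1-2|U|/k)^s$.

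Let $\Pi$ project onto the characters with $|1-2|U|/k|>\beta$. By Hoeffding's inequality, its rank is at most $2\theta^k\le g$. Comparing eigenvalues shows that $(\Pi+\beta^sI)^{\otimes g}-T^{\otimes g}$ is positive semidefinite. Since $T^{\otimes g}$ moves a tuple by distance at most $sg$,
$$2^{kg}e^{-\nu sg}\le\operatorname{tr}(KT^{\otimes g})\le\sum_{i=0}^g\binom gi\beta^{s(g-i)}\sum_{z\in\Omega^{g-i}}\operatorname{tr}(K_z\Pi^{\otimes i}), \tag{6}$$
where $K_z(x,y)=K((x,z),(y,z))$ for $x,y\in\Omega^i$.

For $i\ge1$, let $f(v)=\operatorname{dist}(v,\{x_1,\dots,x_i\})$. This function is $1$-Lipschitz. Summing its increments along an optimal assignment, in which the contributions of $z$ cancel, gives
$$\delta((x,z),(y,z))\ge\sum_jf(y_j).$$
By (5), every row sum of $K_z$, and hence its operator norm, is at most $e^{\mu r/D}(5\cdot2^k\beta^s)^i$. This also holds for $i=0$.

Let $\Sigma$ be the orthogonal projection onto the symmetric functions on $\Omega^i$. Then $K_z=K_z\Sigma$. Moreover, $\Sigma\Pi^{\otimes i}$ is the orthogonal projection onto the $i$-th symmetric power of the range of $\Pi$. Its rank is at most $\binom{g+i-1}{i}\le4^g$. Thus $\operatorname{tr}(K_z\Pi^{\otimes i})\le4^g\|K_z\|$, and (6) yields
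$$e^{-\nu sg}\le e^{\mu r/D}(24\beta^s)^g.$$
Consequently,
$$\frac{\mu r}{D}\ge g(\nu s-\ln24)\ge g\left(\frac{\gamma k}{2D}-\nu-4\right).$$
If $D\le\gamma k/(4\nu+16)$, we obtain $\mu r\ge g\gamma k/4$. $\square$

To prove Theorem 3, apply Lemma 7 with $g=m$ and $\nu=\Lambda+1$. Put $\lambda_0=32(\ln m)/m$.

For $\lambda_0\le\lambda\le\Lambda$, let $w=\lceil1/\lambda\rceil$ and $\mu=w\lambda\in[1,\nu]$. Then $wk\le m/16+2\ln m\le m/8$. Lemmas 1 and 3 give
$$\lambda\,r_D(\mathcal G_n,\lambda)\ge\lambda\,r_D(w\mathcal M(m,k),\lambda)=\mu\,r_D(\mathcal M(m,k),\mu)\ge c\,m\ln m.$$

For $\lambda<\lambda_0$, some integer multiple of $\lambda$ lies in $[\lambda_0,2\lambda_0]$. The second part of Lemma 1 then gives $r_D(\mathcal G_n,\lambda)\ge c\,m^2/64$. Decreasing $c$ completes the proof. $\square$

### 4.4 Proof of Theorem 1

The constant in Theorem 3 deteriorates as $\Lambda$ grows, so large $\lambda$ needs another example. We use random clouds of small sets and random clouds of singletons. A cloud of sets shares about one element per point with a cloud of either kind, whereas two clouds of singletons share almost nothing. A positive definite kernel cannot follow this pattern.

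**Lemma 8:** Let $b,g,h,w$ be positive integers and $t=e^{2\lambda w}$. If $2\le b\le t$ and $tb^2\le g$, then
$$\lambda\,r\big((w\mathcal M(g,gb))^h,\lambda\big)\ge gh\ln(\sqrt b/22).$$

*Proof.* View points as subsets of a set of size $gb$. Let $X$ consist of $g$ independent uniform $b$-subsets, and let $Y$ consist of $g$ independent uniform singletons. Put $a(x,y)=\max_\pi\sum_i|x_i\cap y_{\pi(i)}|$. Then
$$\delta(x,y)=\sum_i|x_i|+\sum_i|y_i|-2a(x,y).$$
The sizes cancel from the ratio in Lemma 1, so we only need to estimate $\mathbb E\,t^a$. For the upper estimates, we use $a(x,x')\le\sum_j\max_i|x_i\cap x'_j|$, whose terms are independent given $x$.

*Two samples of $X$.* We have $\Pr[|x_i\cap x'_j|\ge q]\le\binom bqg^{-q}\le(b/g)^q/q!$. Since $tb/g\le1$,
$$\mathbb E\,t^{\max_i|x_i\cap x'_j|}\le t+g\sum_{q\ge2}\frac{(tb/g)^q}{q!}\le t+\frac{t^2b^2}{g}\le2t.$$
Hence $\mathbb E\,t^a\le(2t)^g$.

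*Two samples of $Y$.* A random singleton occurs in a given cloud with probability at most $1/b$. Hence $\mathbb E\,t^a\le(1+t/b)^g\le(2t/b)^g$.

*One sample of each.* The singletons are distinct with probability at least $2^{-g}$. Given this, match the sets to them greedily. When $u$ singletons remain, the next set contains one of them with probability at least $1-e^{-u/g}\ge u/(2g)$. So all are matched with probability at least $g!/(2g)^g\ge(2e)^{-g}$. Hence $\mathbb E\,t^a\ge(t/(4e))^g$.

The ratio is at least $(\sqrt b/(8e))^g$, and $8e<22$. Taking product distributions raises it to the power $h$. $\square$

Put $\sigma=ne^{-2\lambda}$, so that $\ln\sigma=\ln n-2\lambda$. In the range of Theorem 1, we have $\sigma\ge\ln^2n$. The upper bound follows from Theorem 2 and the diameter bound. For $\lambda\le1$, the lower bound follows from Theorem 3 with $D=1$.

Suppose $\lambda>1$. Let $b=\lfloor\sigma^{1/6}\rfloor$, let $w\ge1$ be least with $t=e^{2\lambda w}\ge b$, and let $g=\lceil tb^2\rceil$.

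- If $w=1$, then $wgb\le2tb^3\le2n/\sqrt\sigma$.
- If $w\ge2$, then $t<b^2$ and $w\le\ln n$, so $wgb\le2n^{5/6}\ln n$.

In both cases $wgb\le m/8$. With $h=\lfloor m/g\rfloor$, Lemmas 3 and 8 give
$$\lambda\,r(\mathcal G_n,\lambda)\ge\frac m2\ln\frac{\sqrt b}{22}=\Omega(n\ln\sigma).\qquad\square$$

## 5. Conclusions

For unlabeled graphs with unit costs, we have determined the optimal error of positive definite kernels up to a constant factor for all $\lambda\le\frac12\ln n-\ln\ln n$. Between $(\ln n)/n$ and $(\frac12-\varepsilon)\ln n$, no kernel improves on the soft minimum over vertex bijections by more than a factor depending on $\varepsilon$. From $\frac12\ln n-\ln\ln n$ on, the error can be reduced from $(\ln n!)/\lambda$ to $O(n\ln\ln n/\lambda)$.

We have not determined the optimal order in this last range, nor the leading constants. The kernel of Theorem 2 is an existence result, and we make no claim about its computational cost.

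## Appendix: Proof of Theorem 4

We use two facts from [3]. With unit costs, the alignment kernels of the four distances are positive definite (Theorem 4 and Sect. 4.4 there). Also, viewing a string as a path embeds Levenshtein distance isometrically in each of the three tree distances (Appendix B there).

An alignment of strings or ordered trees is determined by its two sets of matched vertices. So (1) gives $r\le n\ln4/\lambda$. By Lemma 1, it remains to prove the lower bound for binary strings and $\lambda\ge11$.

Let $N=\lceil600/p^2\rceil$ and $h=\lfloor(n-1)/(N+1)\rfloor$. We use words $1B_11B_2\cdots1B_h1$ with independent random segments $B_i$.

- Under $X$, $B_i=0^{N-\zeta_i}$ for a uniform bit $\zeta_i$.
- Under $Y$, $B_i$ has length $N$ and contains a single $1$, called its *defect*, at a uniform position.

*One sample of each.* Each defect can be deleted or replaced by $0$. Hence $\langle X,Y\rangle\ge p^h$.

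*Two samples $x,x'$ of $X$.* An edit disturbs at most two of the factors $1B'_i1$ of $x'$. The undisturbed factors are aligned, in order, with equal factors of $x$. Thus, if the longest common subsequence of $\zeta$ and $\zeta'$ has length $h-u$, then $d(x,x')\ge u/2$. Given $\zeta$ and $u$, there are at most $\binom hu^22^u$ choices of $\zeta'$. Since $2\sqrt p\le0.1^2$,
$$\langle X,X\rangle\le2^{-h}\sum_u\binom hu^2(2\sqrt p)^u\le2^{-h}\,1.1^{2h}.$$

*Two samples $y,y'$ of $Y$.* Fix an optimal alignment, whose cost is at most $2h$. Let $a$ and $a'$ count the defects of $y$ and $y'$ that are aligned with a $1$. Every other defect needs its own edit, so
$$p^{d(y,y')}\le p^{2h-a-a'}\le\tfrac12p^{2h}\big(p^{-2a}+p^{-2a'}\big).$$

Condition on $y$. If $a'=i$, record the $i$ segments concerned, and the offsets between the positions of their defects and those of their partners. Starting from zero, these offsets have total variation at most $2h$. So there are at most $\binom hi2^i\binom{3h}i$ records.

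Any $N$ consecutive positions of $y$ contain at most three ones. A given record is therefore realized with probability at most $(3/N)^i$. Hence
$$\mathbb E\,p^{-2a'}\le\sum_i\binom hi\binom{3h}i\left(\frac6{Np^2}\right)^i\le1.1^{4h}.$$
The same argument applies to $a$, so $\langle Y,Y\rangle\le p^{2h}\,1.1^{4h}$.

Lemma 1 now gives $e^{\lambda r}\ge(\sqrt2/1.1^3)^h\ge1.06^h$. For fixed $\lambda$, $h$ is linear in $n$. $\square$
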